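# SPOT: Exactly Minimax Spectral Transfer from a Noisy Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral transfer improves a multi-task regression by reusing the singular vectors of a fitted source model, without requiring the singular values to agree. Its optimality is known up to logarithmic factors, for bounded rank and an error-free source. We treat a noisy source and ranks proportional to the dimension. We propose SPOT, which minimizes Stein's unbiased risk estimate over noncommutative polynomials in the two fitted matrices. It is a convex program and needs no knowledge of the ranks, singular values or alignment. For orthogonal designs, Gaussian noise and blockwise alignment, we determine the limiting minimax risk, including its constant, at every source noise level, and we show that SPOT attains it. The lower bound covers all estimators, even those given the singular values and the alignment. It requires no eigengap, but it does require a unimodal spectrum. Without unimodality, SPOT is asymptotically at least as good as every polynomial estimator of bounded degree. When singular vectors are shared, the source strictly lowers the optimal risk, however noisy it is and even if it is uncorrelated with the target.

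## 1 Introduction

Coefficient matrices from related studies are often built from the same latent modules, used with different strengths. Two cell types, for instance, may share regulatory programs while the effect of each program changes substantially. Zhao, Kolar and Lv (2026) turned this observation into a model for transfer learning, in which each target singular vector is a sparse combination of source singular vectors. Their estimator, SMART, uses only the target data and a fitted source matrix.

A fitted source matrix is itself noisy. The basic questions are how much such a matrix is worth, and whether a computable procedure can extract its full value. The theory of SMART matches upper and lower bounds only for a noiseless source, and its tuning parameters depend on unknown quantities. Its eigengap condition also forces the singular values to decay geometrically. This excludes studies with many modules whose strengths fade gradually into the noise.

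That regime raises two difficulties. First, adjacent singular values are much closer together than the spectral norm of the noise, so perturbation bounds say nothing about individual singular vectors. Second, the theory of optimal shrinkage does not carry over from one matrix to two. An orthogonally equivariant function of one matrix can only change its singular values. Two noisy matrices have no common singular basis, and the posterior mean is a ratio of two-matrix spherical integrals, for which no closed form is known.

We solve the problem in this regime, under a shape condition on the spectrum. Write $M_0,M_1\in\mathbb R^{p\times q}$ for the rescaled source and target fits. Our estimator is a data-driven linear combination of products such as $M_1$, $M_0M_0^\top M_1$ and $M_1M_0^\top M_1M_0^\top M_1$. With $n$ target observations of noise variance $\sigma^2$, we prove that its squared Frobenius risk and the minimax risk both equal
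$$\frac{\sigma^2p^2}{n}\{\mathcal R(\nu)+o(1)\}.$$
Here $\nu$ is the joint distribution of source and target module strengths, and $\mathcal R(\nu)$ is the value of an explicit least-squares problem in the moments of $\nu$.

The main work is the lower bound. We expand an arbitrary estimator in the Gaussian noise. Equivariance forces certain coefficients to satisfy the identities of noncommutative divided differences, exactly and in every dimension. We then prove that every square-summable solution of these identities is a limit of polynomials. No spherical integral has to be evaluated.

### 1.1 Related works

**Transfer learning.** Recent papers obtain rates for transfer in multi-output regression and matrix denoising (Lim and Kolar, 2026; Chen et al., 2026), and for estimating common subspaces (Agterberg, 2026). Sharp thresholds are known for multi-view spiked models (Du et al., 2026; Yang et al., 2026). These works do not give the exact risk when the ranks are proportional to the dimension.

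**Matrix denoising.** For one matrix of proportional rank, optimal shrinkage was developed by Ledoit and Péché (2011) and Bun et al. (2016). Troiani et al. (2022) and Pourkamali and Macris (2025) treat rectangular matrices. Candès et al. (2013) apply Stein's risk estimate to spectral estimators, and Blu and Luisier (2007) minimize it over a linear span. Multi-matrix spherical integrals have been analyzed for small couplings (Collins et al., 2009; Bohnacker and Müller, 2026). Our signals need not be small.

**Free probability.** Best polynomial denoising corresponds to the conjugate variables of Voiculescu (1998). Comparing it with the posterior mean amounts to comparing free and classical Fisher information. One inequality is general (Biane et al., 2003), and equality holds for convex potentials (Jekel, 2020). Equality can fail (OpenAI, 2026; Jekel, 2026), so the optimality of polynomials is not automatic.

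The model comes from Zhao et al. (2026), and the closest work in method is Semerjian (2024). He finds the best estimators of bounded degree for one matrix and shows that they converge to the shrinkage rule of Bun et al. Theorem 2(i) is a two-matrix counterpart of that result. Theorem 2(ii), our main result, removes the restriction on the estimator.

### 1.2 Organization and notation

**Organization.** Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A *word* is a finite string $w=k_1\cdots k_\ell$ in the letters $\mathtt 0,\mathtt 1$. Its length is $|w|$ and its reversal is $\bar w$. The space $\mathcal P$ consists of the finite real combinations $f=\sum_w c_ww$ of words of odd length. The constant $K$ may change from line to line and never depends on $p$.

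## 2 Model setting and problem setup

The target data follow $\mathbf Y=\mathbf X\mathbf C^*+\mathbf E$. Here $\mathbf C^*\in\mathbb R^{p\times q}$, $\mathbf X^\top\mathbf X=nI_p$, and $\mathbf E$ has i.i.d. $N(0,\sigma^2)$ entries. We also observe an independent source fit $\widetilde{\mathbf C}^{(0)}=\mathbf C^{(0)}+\mathbf E^{(0)}$, with i.i.d. $N(0,\sigma_0^2)$ errors. Both variances are positive and known.

Set $M_0=\widetilde{\mathbf C}^{(0)}/(\sigma_0\sqrt p)$ and $M_1=\mathbf X^\top\mathbf Y/(\sigma\sqrt{np})$. The pair $M=(M_0,M_1)$ is sufficient, and
$$M_k=C_k+W_k,\qquad C_0=\frac{\mathbf C^{(0)}}{\sigma_0\sqrt p},\qquad C_1=\frac{\sqrt n\,\mathbf C^*}{\sigma\sqrt p},$$
where the entries of $W_0,W_1$ are i.i.d. $N(0,1/p)$. Define
$$\operatorname{Risk}(F)=p^{-1}\,\mathbb E\|F(M)-C_1\|_{\mathrm F}^2 .$$
Multiplying by $\sigma^2p^2/n$ gives the squared Frobenius risk for $\mathbf C^*$.

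Fix a finite set $\mathcal T$ of *types*, and for each type $\tau$ two matrices $A_\tau,B_\tau\in\mathbb R^{p_\tau\times q_\tau}$. Sizes $1\times0$ and $0\times1$ are allowed and represent a zero row and a zero column. A *module* is a triple $x=(\tau,a,b)$ with $a,b\in\mathbb R$.

**Assumption 1 (Modular alignment).** There are modules $(\tau_i,a_i,b_i)$ and orthogonal matrices $U,V$ such that
$$C_0=U\Big(\bigoplus_i a_iA_{\tau_i}\Big)V^\top,\qquad C_1=U\Big(\bigoplus_i b_iB_{\tau_i}\Big)V^\top .$$

This is a blockwise form of the sparse alignment of Zhao et al. (2026): each target singular vector can be chosen to involve boundedly many source singular vectors. Their containment condition holds if the nonempty $A_\tau$ are invertible and $b_i=0$ whenever $a_i=0$. Our theorems do not need containment.

The basic example is the *shared-vector model*
$$C_0=\sum_i a_iu_iv_i^\top,\qquad C_1=\sum_i b_iu_iv_i^\top ,$$
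with orthonormal families $(u_i)$ and $(v_i)$. It has one $1\times1$ type, and its empty blocks carry the label $a=b=0$.

Our benchmark is
$$\mathcal R_p^*=\inf_F\sup_{U,V}\operatorname{Risk}(F). \tag{1}$$
The infimum is over all measurable $F$, which may depend on the types and the full list of modules. Thus (1) is the minimax risk of a statistician who knows everything except $U$ and $V$.

## 3 SPOT algorithm

We now define SPOT (**S**tein **PO**lynomial **T**ransfer). For a word of odd length, put
$$w(M)=M_{k_1}M_{k_2}^\top M_{k_3}\cdots M_{k_\ell}\in\mathbb R^{p\times q},$$
and extend linearly to $\mathcal P$. Let $\mathcal P(D,L)$ contain the polynomials with words of length at most $D$ and $\sum_w|c_w|\le L$. The estimator is $\widehat C=\hat f(M)$, where
$$\hat f\in\arg\min_{f\in\mathcal P(D,L)}\Big\{\frac1p\|f(M)-M_1\|_{\mathrm F}^2+\frac2{p^2}\operatorname{div}f(M)\Big\}. \tag{2}$$
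The divergence is taken in the entries of $M_1$. Up to a constant, the criterion is the unbiased risk estimate of Stein (1981).

### 3.1 Optimization algorithm

The divergence of $w(M)$ is a sum over the occurrences of the letter $\mathtt 1$. An occurrence with $w(M)=PM_1Q$ contributes $\operatorname{tr}P\operatorname{tr}Q$, and one with $w(M)=PM_1^\top Q$ contributes $\langle P,Q\rangle$. Hence (2) is a convex quadratic program on an $\ell_1$-ball in fewer than $2^{D+1}$ variables.

### 3.2 Hyperparameter selection

We take $D=\lfloor\sqrt{\log p}\rfloor$ and $L=\sqrt p$, whatever the data. The program then has $p^{o(1)}$ variables, and forming it takes $p^{o(1)}$ matrix multiplications.

## 4 Theoretical properties

We first define the limiting risk. For $x=(\tau,a,b)$, let $E_x=E_x^+\oplus E_x^-=\mathbb R^{p_\tau}\oplus\mathbb R^{q_\tau}$, with coordinate projections $\Pi^\pm$. Set
$$Z_x^0=a\begin{pmatrix}0&A_\tau\\A_\tau^\top&0\end{pmatrix},\qquad Z_x^1=b\begin{pmatrix}0&B_\tau\\B_\tau^\top&0\end{pmatrix},\qquad Z_x=(Z_x^0,Z_x^1).$$
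For a word $u=k_1\cdots k_\ell$, possibly empty, write $u(Z_x)=Z_x^{k_1}\cdots Z_x^{k_\ell}$. A finite, compactly supported measure $\nu$ on modules has moments
$$m_\pm(u)=\int\operatorname{tr}\{\Pi^\pm u(Z_x)\}\,d\nu(x).$$
These vanish when $|u|$ is odd. For odd words $w,w'$, define
$$\Gamma(w,w')=\sum\ \prod_{j=0}^d m_{\epsilon_j}(u_j\bar u_j').$$
The sum runs over $d\ge0$, letters $k_1,\dots,k_d$, and all factorizations
$$w=u_0k_1u_1\cdots k_du_d,\qquad w'=u_0'k_1u_1'\cdots k_du_d' . \tag{3}$$
The sign $\epsilon_j$ is $+$ if an even number of letters of $w$ precede $u_j$, and $-$ otherwise. Finally, let
$$Q_\nu(f)=m_+(\mathtt{11})-2\sum_wc_w\,m_+(w\mathtt 1)+\sum_{w,w'}c_wc_{w'}\Gamma(w,w'),\qquad \mathcal R(\nu)=\inf_{f\in\mathcal P}Q_\nu(f). \tag{4}$$
Bounding the word length turns (4) into a finite linear system. The resulting values decrease to $\mathcal R(\nu)$.

### 4.1 Technical conditions

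Let $\mathbb D\subset\mathbb R^2$ be a closed disk centered at the origin, of any fixed radius $R$, and let $\mathcal X=\mathcal T\times\mathbb D$.

**Assumption 2 (Proportional growth).** All modules lie in $\mathcal X$, and $p^{-1}\sum_i\delta_{(\tau_i,a_i,b_i)}$ converges weakly to a finite measure $\nu$ as $p\to\infty$.

In particular, $q/p\to\gamma:=\int q_\tau\,d\nu$. Write $tx=(\tau,ta,tb)$, and let $\nu^{(t)}$ be the image of $\nu$ under $x\mapsto tx$.

**Assumption 3 (Unimodal spectrum).** For every $0<t<1$, we have $t^2\nu^{(t)}\le\nu$.

This is 2-unimodality in the sense of Olshen and Savage (1970). It holds whenever, on each type, $\nu$ is a mixture of:

- a point mass at the origin;
- nonincreasing densities on rays from the origin;
- planar densities that are nonincreasing along every such ray.

For example, let the nonzero source strengths have any nonincreasing density. Let the target reuse a random fraction of these modules, with independent strengths from another nonincreasing density. Then Assumption 3 holds. Conditions of this kind, under which weak effects are at least as common as strong ones, are standard in empirical Bayes genomics (Stephens, 2017). The assumption is unchanged when $a$ and $b$ are rescaled separately, so it restricts neither noise level.

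### 4.2 Upper bound analysis of SPOT

**Theorem 1 (Error upper bound for SPOT).**

(i) *Let $C_0,C_1$ be arbitrary matrices with $\max(\|C_0\|_2,\|C_1\|_2,q/p)\le K_0$. For $1\le D\le p$ and a constant $K$ depending only on $K_0$,*
$$\operatorname{Risk}(\widehat C)\le\min_{f\in\mathcal P(D,L)}\operatorname{Risk}(f)+\frac{LK^D}{p}.$$
*With the choices of Section 3.2, the last term is $p^{-1/2+o(1)}$.*

(ii) *With those choices, and under Assumptions 1 and 2,*
$$\limsup_{p\to\infty}\ \sup_{U,V}\operatorname{Risk}(\widehat C)\le\mathcal R(\nu).$$

The proof is in Appendix A. Part (i) assumes no relation between the studies. Since $\mathcal P$ contains all odd polynomial shrinkers of the singular values of $M_1$, an irrelevant source costs at most $p^{-1/2+o(1)}$ relative to any fixed such rule.

### 4.3 Minimax lower bound

**Theorem 2 (Exact minimax risk).** *Suppose that Assumptions 1 and 2 hold.*

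(i) *If the entries of $F_p$ are polynomials in the entries of $M$, with degree bounded uniformly in $p$, then $\liminf_p\sup_{U,V}\operatorname{Risk}(F_p)\ge\mathcal R(\nu)$.*

(ii) *If Assumption 3 also holds, then*
$$\lim_{p\to\infty}\mathcal R_p^*=\lim_{p\to\infty}\ \sup_{U,V}\operatorname{Risk}(\widehat C)=\mathcal R(\nu).$$

The proof is in Appendix B. By part (ii), neither adaptation nor polynomial-time computation costs anything in the leading constant.

We next quantify the value of the source. In the shared-vector model,
$$Q_\nu(c_0\mathtt 0+c_1\mathtt 1)=\int(c_0a+c_1b-b)^2\,d\nu+\gamma(c_0^2+c_1^2).$$
Linear pooling therefore gains nothing when $\int ab\,d\nu=0$. The optimal procedure still gains. Let $\mathcal R_p^{\mathrm{tgt}}$ denote (1) with $F$ restricted to functions of $M_1$.

**Proposition 1 (Strictly positive transfer).** *Consider the shared-vector model under Assumptions 2 and 3. Suppose that $\int b^2\,d\nu>0$ and $\nu\{a=0,\ b\ne0\}=0$.*

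(i) *For some $c>0$ depending only on $R$ and $\gamma$,*
$$\liminf_{p\to\infty}\mathcal R_p^{\mathrm{tgt}}-\mathcal R(\nu)\ge c\Big\{\Big(\int ab\,d\nu\Big)^2+\gamma\int a^2b^2\,d\nu\Big\}^2>0 .$$

(ii) *If $\sigma_0$ is divided by $\lambda$, the limiting risk tends to zero as $\lambda\to\infty$.*

The proof is in Appendix C.

**Remark 1.** For independent Haar matrices $U,V$, the Bayes risk equals $\mathcal R_p^*$. Theorem 2(ii) and the Pythagorean identity then give
$$p^{-1}\,\mathbb E\|\widehat C-\mathbb E(C_1\mid M)\|_{\mathrm F}^2\to0.$$
Thus SPOT approximates the posterior mean of this two-matrix model in polynomial time, without knowing the prior.

**Remark 2.** Exact orthogonality can be relaxed to $\|\mathbf X^\top\mathbf X/n-I\|_2\to0$. By adding Gaussian noise, one sees that this experiment lies between the orthogonal ones with sample sizes $\lambda_{\min}(\mathbf X^\top\mathbf X)$ and $\lambda_{\max}(\mathbf X^\top\mathbf X)$. Both have the same limit $\nu$, and SPOT is applied to the former.

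## 5 Discussions

We have found the exact value of a noisy source in spectral transfer with proportional ranks, and a convex procedure that attains it. The main open point is Assumption 3. It excludes nonzero strengths that are bounded away from zero. For such spectra we prove the lower bound only against polynomials of bounded degree, and we do not know whether another estimator can do better.

The result complements the bounds of Zhao et al. (2026) and does not contain them. For a target of bounded rank, $\mathcal R(\nu)=0$ and a finer scale is needed. We also leave open general designs with $n\lesssim p$, sparse alignments without block structure, and the speed of convergence in Theorem 2. We report no numerical experiments.

## Appendix A. Proof of Theorem 1

Call $F$ *equivariant* if $F(UM_0V^\top,UM_1V^\top)=UF(M)V^\top$ for all orthogonal $U,V$. Its risk does not depend on $U,V$, so we may take both to be identities. Every $f\in\mathcal P$ is equivariant.

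We identify a $p\times q$ matrix $C$ with its symmetric dilation $\left(\begin{smallmatrix}0&C\\C^\top&0\end{smallmatrix}\right)$ on $\mathbb R^p\oplus\mathbb R^q$. The signal $C_k$ is then the direct sum of the matrices $Z_x^k$ over the modules.

### A.1 A technical lemma

**Lemma 1 (Risk of a polynomial).** *Under Assumptions 1 and 2, there is a linear bijection $f\mapsto f^\sharp$ of $\mathcal P$ such that $\operatorname{Risk}(f)\to Q_\nu(f^\sharp)$.*

*Proof.* The dilation of $W_k$ has the law of $\Pi^+G_k\Pi^-+\Pi^-G_k\Pi^+$, where $G_0,G_1$ are independent GOE matrices with off-diagonal variance $1/p$. Such matrices are asymptotically semicircular, and free from bounded deterministic matrices with a limiting joint distribution (Anderson et al., 2010, Theorem 5.4.5).

We use the standard Fock realization of this limit (Shlyakhtenko, 1999). Let $\mathcal A$ be the algebra of bounded functions $x\mapsto\alpha(x)\in\operatorname{End}(E_x)$, with trace $m(\alpha)=\int\operatorname{tr}\alpha\,d\nu$. It acts on the first factor of
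$$\bigoplus_{d\ge0}L^2(\mathcal A,m)^{\otimes(d+1)}\otimes(\mathbb R^2)^{\otimes d}.$$
Let $\Omega$ be the unit of $\mathcal A$ at level $0$, and let $\ell_k$ prepend a unit factor and the letter $k$. Then $\ell_k^*\alpha\ell_l=\delta_{kl}m(\alpha)$ and $\ell_k^*\alpha\Omega=0$. For a polynomial in the signals, the $\Pi^\pm$ and the $G_k$, the functional $p^{-1}\mathbb E\operatorname{tr}$ converges to $\langle\Omega,\cdot\,\Omega\rangle$, with $G_k$ replaced by $\ell_k+\ell_k^*$.

Put
$$L_k=\Pi^+\ell_k\Pi^-+\Pi^-\ell_k\Pi^+,\qquad T_k=Z^k+L_k,\qquad \omega=\Pi^-\Omega .$$
Then $\operatorname{Risk}(f)\to\|f(T+L^*)\omega-Z^1\omega\|^2$. For any word $u$, expanding at the leftmost creation operator gives
$$L_k^*\,u(T)\omega=\sum_{u=u'ku''}\{m_+(u')\Pi^-+m_-(u')\Pi^+\}\,u''(T)\omega .$$
Each $u''(T)\omega$ lies in the range of $\Pi^+$ or of $\Pi^-$, so the braces act as a scalar. They vanish unless $|u'|$ is even.

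By induction on length, $w(T+L^*)\omega=w^\sharp(T)\omega$, where $w^\sharp$ is $w$ plus shorter words of the same parity. This triangular map is a bijection of $\mathcal P$.

Finally, $w(T)\omega$ is a sum over the factorizations (3). The summand is $\bigotimes_j\Pi^{\epsilon_j}u_j(Z)$, with letters $k_1,\dots,k_d$. Taking inner products gives
$$\langle w(T)\omega,w'(T)\omega\rangle=\Gamma(w,w'),\qquad \langle w(T)\omega,Z^1\omega\rangle=m_+(w\mathtt 1).$$
Hence the limit is $Q_\nu(f^\sharp)$. ∎

### A.2 Proof of Theorem 1

Define
$$\xi_w=p^{-1}\{\langle w(M),W_1\rangle-p^{-1}\operatorname{div}w(M)\}.$$
The loss $p^{-1}\|f(M)-C_1\|_{\mathrm F}^2$ equals the criterion in (2), plus $2\sum_wc_w\xi_w$, plus a term free of $f$. Stein's identity gives $\mathbb E\xi_w=0$. Therefore, for every $f\in\mathcal P(D,L)$,
$$\operatorname{Risk}(\widehat C)\le\operatorname{Risk}(f)+2L\,\mathbb E\max_{|w|\le D}|\xi_w| .$$

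For a polynomial map $\Phi$ and $W\sim N(0,vI)$, the second-order Stein identity (Bellec and Zhang, 2021) states that
$$\mathbb E\{\langle\Phi,W\rangle-v\operatorname{div}\Phi\}^2=v\,\mathbb E|\Phi|^2+v^2\,\mathbb E\operatorname{tr}\{(\nabla\Phi)^2\}.$$
Let $\Lambda=\max(1,\|M_0\|_2,\|M_1\|_2)$. For $|w|\le D$, we have $\|w(M)\|_{\mathrm F}^2\le p\Lambda^{2D}$, and the Jacobian of $w(M)$ in $M_1$ has operator norm at most $D\Lambda^D$. Hence
$$\mathbb E\xi_w^2\le p^{-2}(1+D^2q/p)\,\mathbb E\Lambda^{2D}.$$
Gaussian concentration of the spectral norm gives $\mathbb E\Lambda^{2D}\le K^{2D}$ for $D\le p$. Summing over fewer than $2^{D+1}$ words proves (i).

Every fixed $f$ eventually belongs to $\mathcal P(D,L)$, so (ii) follows from (i) and Lemma 1. ∎

## Appendix B. Proof of Theorem 2

We begin with notation. A linear map between spaces $E_x$ is *even* if it preserves the signs $\pm$, and *odd* if it exchanges them. A *chain* of length $d$ is a formal string
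$$H_0[x_0]H_1[x_1]\cdots H_d[x_d]H_{d+1}.$$
Here $H_0$ is a row vector on $E_{x_0}^+$ and $H_{d+1}\in E_{x_d}^-$. For $1\le j\le d$, $H_j=(H_j^0,H_j^1)$ is a pair of odd maps $E_{x_j}\to E_{x_{j-1}}$.

A *jet* is a sequence $g=(g_d)_{d\ge0}$, where $g_d(x_0,\dots,x_d)$ is a multilinear form in $H_0,\dots,H_{d+1}$. It thus assigns a number to each chain. With $|\cdot|$ denoting Hilbert–Schmidt norms, let $\mathcal F_\nu$ be the Hilbert space of jets with
$$\|g\|_\nu^2=\sum_{d\ge0}\int|g_d|^2\,d\nu^{\otimes(d+1)}<\infty .$$
Let $\mathcal H_\nu\subset\mathcal F_\nu$ be the closed subspace defined by the rule
$$[x]\,(Z_xS-SZ_y)\,[y]=[x]\,S-S\,[y]\qquad\text{for all even }S:E_y\to E_x . \tag{5}$$
This means that $g$ takes the same value when the two sides are inserted at the same place in any chain, for almost every tuple of modules. On the right, $S$ is multiplied into the neighboring $H$. Rule (5) is the difference formula of noncommutative function theory (Kaliuzhnyi-Verbovetskyi and Vinnikov, 2014).

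An odd word $w$ defines a jet
$$(Jw)_d=\sum H_0\,u_0(Z_{x_0})\,H_1^{k_1}\,u_1(Z_{x_1})\cdots H_d^{k_d}\,u_d(Z_{x_d})\,H_{d+1},$$
where the sum is over the factorizations (3). By telescoping, $Jw$ satisfies (5) everywhere. Extend $J$ linearly to $\mathcal P$.

Define $\beta\in\mathcal F_\nu$ by $\beta_0(x)=H_0Z_x^1H_1$ and $\beta_d=0$ for $d\ge1$. In coordinates, the summands of $Jw$ are the tensors in the proof of Lemma 1. Hence, for every finite measure $\nu$ on $\mathcal X$,
$$Q_\nu(f)=\|Jf-\beta\|_\nu^2 . \tag{6}$$
In particular, $\mathcal R(\nu)$ is nondecreasing in $\nu$. We discard types of zero $\nu$-mass when working with jets.

### B.1 Some technical lemmas

The first lemma starts from Bessel's inequality in the noise, as do Bhattacharyya (1946) and Schramm and Wein (2022). It keeps only the coefficients indexed by paths.

**Lemma 2 (Estimators produce jets).** *Suppose that Assumptions 1 and 2 hold. Let $F_p$ be equivariant estimators of polynomial growth with $\liminf_p\operatorname{Risk}(F_p)<\infty$. Then some $g\in\mathcal H_\nu$ satisfies*
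$$\|g-\beta\|_\nu^2\le\liminf_p\operatorname{Risk}(F_p).$$
*If every $F_p$ is a polynomial of degree at most $D$, then $g_d=0$ for $d>D$.*

*Proof.* The map $G(C)=\mathbb EF_p(C+W)$ on pairs of matrices is smooth and equivariant. Write $E_i$ and $Z_i$ for the space and matrices of the $i$th module. For distinct indices $i_0,\dots,i_d$, set
$$g_d^p(i_0,\dots,i_d)=H_0\;\nabla^dG(C)[H_1+H_1^\top,\dots,H_d+H_d^\top]\;H_{d+1},$$
where $C$ is the block-diagonal signal pair.

*Bessel's inequality.* A standard basis choice of $H_j$ selects one entry of $(W_0,W_1)$ linking modules $i_{j-1}$ and $i_j$. Fix an output entry, with its row in module $i_0$ and its column in module $i_d$. Different paths or basis choices then select different sets of $d$ noise entries, because a path is determined by its edges and its starting point.

The products of the selected entries, multiplied by $p^{d/2}$, are therefore orthonormal. For $d\ge1$, Gaussian integration by parts shows that the corresponding coefficient of $F_p-C_1$ is $p^{-d/2}g_d^p$. For $d=0$ it is $g_0^p-\beta_0$. Summing Bessel's inequality over the output entries gives
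$$\operatorname{Risk}(F_p)\ge\sum_{d\ge0}p^{-d-1}\sum_{i_0,\dots,i_d\ \mathrm{distinct}}|g_d^p-\beta_d|^2 . \tag{7}$$

*The exact identity.* Fix $1\le j\le d$ and an even map $S:E_{i_j}\to E_{i_{j-1}}$. Consider the expression defining $g_d^p$ with the $j$th derivative omitted. By equivariance, it is unchanged when $O=\exp\{s(S-S^\top)\}$ conjugates $C$ and all the directions, while $H_0,H_{d+1}$ become $H_0O^\top,OH_{d+1}$.

Differentiate at $s=0$. Since the indices are distinct, only three objects move:

- $C$ moves in the direction $SZ_{i_j}-Z_{i_{j-1}}S$, plus its transpose;
- $H_{j-1}$ has derivative $-H_{j-1}S$;
- $H_{j+1}$ has derivative $SH_{j+1}$.

The three contributions sum to zero, which is exactly (5) for $g^p$.

*The limit.* Take a subsequence along which the risk tends to its lower limit. For each $d$, form the vector measure on $\mathcal X^{d+1}$ that puts mass $p^{-d-1}g_d^p$ at each tuple of modules with distinct indices. By (7), these measures have bounded variation. Along a diagonal subsequence, they converge weakly for every $d$.

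Testing against continuous functions and using Cauchy–Schwarz shows that each limit has a density $g_d\in L^2(\nu^{\otimes(d+1)})$. The same test bounds $\|g_d-\beta_d\|^2$ by the lower limit of the $d$th term in (7). Fatou's lemma then gives the stated inequality.

To pass (5) to the limit, multiply it by a continuous function of the $d+1$ modules and sum over distinct indices with weight $p^{-d-1}$. On the right, the normalized sum of the test function over the omitted index converges uniformly to its $\nu$-integral. The excluded indices contribute $O(d/p)$. Thus $g$ satisfies (5) almost everywhere.

If $F_p$ has degree at most $D$, so does $G$, and the last claim follows. ∎

**Lemma 3 (Finite jets are polynomial).** *If $g\in\mathcal H_\nu$ and $g_d=0$ for $d>D$, then $g\in J\mathcal P$.*

*Proof.* Since $g_{D+1}=0$, rule (5) gives $[x]S=S[y]$ at each bracket of $g_D$. By multilinearity it suffices to consider $H_0=v_0^\top$, $H_{D+1}=e_D$, and $H_j$ equal to $e_{j-1}v_j^\top$ in coordinate $k_j$ and zero in the other. Here each $v_j,e_j\in E_{x_j}$ has a definite sign.

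For each sign, fix a type with $E^\pm\ne0$ and a unit vector $e^\pm\in E^\pm$. If no such type exists, all jets vanish. Apply the rule with $S=e_j(e^\pm)^\top$, using the sign of $e_j$, and average over $y$ in the fixed type. This replaces $v_j^\top[x_j]e_j$ by $\langle v_j,e_j\rangle$ times the average of $(e^\pm)^\top[y]e^\pm$.

Doing so at every bracket gives $g_D=c\prod_j\langle v_j,e_j\rangle$, where $c$ depends only on the letters and signs. The product vanishes unless the signs of $e_0,\dots,e_D$ alternate, beginning with $+$ and ending with $-$. Hence $g_D=0$ for even $D$, and $g_D=(J\sum_{|w|=D}c_ww)_D$ for odd $D$. Subtract this polynomial jet and induct on $D$. ∎

Call $\nu$ *thick* if it dominates a positive multiple of Lebesgue measure on $\mathbb D$ for every type of positive mass.

**Lemma 4 (Analytic extension).** *Let $\nu$ be thick. There are an open neighborhood $\mathcal V$ of $\mathcal X$ in $\mathcal T\times\mathbb C^2$ and a constant $K$ with the following property. For every $g\in\mathcal H_\nu$, each $g_d$ agrees almost everywhere with a holomorphic function on $\mathcal V^{d+1}$ that is bounded by $K^{d+1}\|g\|_\nu$.*

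*Proof.* Fix $y\in\mathcal X$ and integrate only over its type. For $\eta>0$, let
$$I_\eta=\int\frac{d\nu(x)}{|x-y|^2+\eta},\qquad \phi(x)=\frac{1}{I_\eta\,(|x-y|^2+\eta)} .$$
Then $\int\phi\,d\nu=1$ and $\int\phi^2|x-y|^2d\nu\le1/I_\eta$. Since $|x-y|^{-2}$ is not integrable over the disk, $I_\eta\to\infty$ as $\eta\to0$. We can therefore choose $\eta$ and an open complex ball $\mathcal B$ centered at $y$ so that
$$\int\phi(x)^2|Z_z-Z_x|^2\,d\nu(x)\le\tfrac14\qquad(z\in\mathcal B).$$
Finitely many such balls cover $\mathcal X$. Let $\mathcal V$ be their union, and let $K_1$ bound the $L^2(\nu)$ norms of their functions $\phi$.

Rule (5) with $S=I$ reads
$$[z]=[x]+[x]\,(Z_z-Z_x)\,[z]. \tag{8}$$
Define the formal averages
$$P=\int[x]\,\phi\,d\nu,\qquad N(z)=\int[x]\,(Z_z-Z_x)\,\phi\,d\nu.$$
Integrating (8) and iterating gives, for almost every real $z\in\mathcal B$,
$$[z]=\sum_{l<h}N(z)^lP+N(z)^h[z].$$

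Substitute this into all $d+1$ brackets of $g_d$, using one ball for each bracket. A term with exponents $l_0,\dots,l_d$ and no remainder is an integral of $g_{d+\sum l_j}$ and a polynomial in $z_0,\dots,z_d$. By Cauchy–Schwarz, its norm on the product of balls is at most
$$K_1^{d+1}\,2^{-\sum l_j}\,\|g\|_\nu .$$
The same estimate, integrated over the real $z_j$, shows that the terms with a remainder have total $L^2$ norm $O(2^{-h})$ for fixed $d$. So $g_d$ agrees almost everywhere with a uniformly convergent series of polynomials, bounded by $(2K_1)^{d+1}\|g\|_\nu$.

If two of the balls meet, their intersection is convex and contains a nonempty relatively open part of $\mathbb D$. By thickness, the extensions on two overlapping products agree on a real open set, and hence on the whole overlap. They patch together on $\mathcal V^{d+1}$. ∎

The next lemma is the central step. It adapts the classical dilation proof of polynomial approximation on star-shaped domains.

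**Lemma 5 (Density of polynomials).** *Let $\nu$ be thick and satisfy Assumption 3, and let $0<\theta<1$. Every $g\in\mathcal H_\nu$ lies in the closure of $J\mathcal P$ in $\mathcal F_{\theta\nu}$. Consequently, $\|g-\beta\|_\nu^2\ge\mathcal R(\theta\nu)$.*

*Proof.* For $\varrho>1$, let $\mathcal E_\varrho$ be the filled ellipse that is the image of $\{1\le|\zeta|\le\varrho\}$ under $t=\frac12+\frac14(\zeta+\zeta^{-1})$. The unit circle maps onto $[0,1]$. Choose $\varrho$ so that $t\mathcal X\subset\mathcal V$ for all $t\in\mathcal E_\varrho$. Using Lemma 4, define
$$h_d(t)(x_0,\dots,x_d)=t^{d+1}g_d(tx_0,\dots,tx_d).$$
This is holomorphic in $t$, with values in the complexification of $L^2(\nu^{\otimes(d+1)})$. On $\mathcal E_\varrho$ its norm is at most $K^{d+1}\|g\|_\nu$, for some $K\ge1$.

For real $0<t\le1$, Assumption 3 gives the much better bound
$$\|h_d(t)\|^2=\int|g_d|^2\,d(t^2\nu^{(t)})^{\otimes(d+1)}\le\|g\|_\nu^2 .$$
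Hadamard's three-circles theorem, applied in the variable $\zeta$, yields
$$\|h_d(t)\|\le K^{s(d+1)}\|g\|_\nu\qquad(t\in\mathcal E_{\varrho^s},\ 0<s<1).$$
Choose $s$ with $\theta K^{2s}<1$. Then $h(t)=(h_d(t))_{d\ge0}$ is a holomorphic map from the interior of $\mathcal E_{\varrho^s}$ to the complexification of $\mathcal F_{\theta\nu}$.

For $0<t\le1$, the jet $h(t)$ satisfies (5), because $Z_{tx}=tZ_x$ and $\nu^{(t)}\ll\nu$. Its Taylor coefficients at $t=0$ therefore lie in the closed space $\mathcal H_{\theta\nu}$. Since $h_d(t)=O(t^{d+1})$, each coefficient has only finitely many nonzero components. By Lemma 3, each belongs to $J\mathcal P$.

It follows that the projection of $h(t)$ onto $(J\mathcal P)^\perp$ vanishes near $0$. By the identity theorem, it also vanishes at $t=1$, where $h(1)=g$. Finally, (6) gives $\mathcal R(\theta\nu)\le\|g-\beta\|_{\theta\nu}^2\le\|g-\beta\|_\nu^2$. ∎

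**Lemma 6 (Continuity).** *If $\nu$ satisfies Assumption 3, then $\mathcal R(\theta\nu)\to\mathcal R(\nu)$ as $\theta\uparrow1$.*

*Proof.* Fix $f\in\mathcal P$ and put $g=Jf$. For a measure $\mu\le\nu$, define
$$\Delta_\mu(y)=\sum_{d\ge0}\sum_{j=0}^d\int|g_d(x_0,\dots,x_{j-1},y,x_{j+1},\dots,x_d)|^2\,d\mu^{\otimes d}.$$
The derivative of $\|g\|_\mu^2$ in a direction $\mu'$ is $\int\Delta_\mu\,d\mu'$. For $x,y$ of the same type, (8) gives
$$|g_d(\dots,x,\dots)|^2\le2|g_d(\dots,y,\dots)|^2+2|Z_x-Z_y|^2\,|g_{d+1}(\dots,y,x,\dots)|^2 .$$
Summing and integrating, we obtain
$$\int_{\text{type }\tau}\Delta_\mu\,d\mu\le K\Delta_\mu(y)\qquad\text{for every }y\text{ of type }\tau, \tag{9}$$
with $K$ independent of $f$ and $\mu$.

Fix $0<t<1$. The nonnegative measure $\varsigma=\nu-t^2\nu^{(t)}$ gives each type a fraction $1-t^2$ of its $\nu$-mass. Integrating (9) in $y$ shows that $\int\Delta_\mu\,d\varsigma\ge c_t\int\Delta_\mu\,d\mu$ for some $c_t>0$.

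Consider the path $\mu_s=e^{-\kappa s}(t^2\nu^{(t)}+s\varsigma)$ for $0\le s\le1$. Along it,
$$\frac{d}{ds}\|g\|_{\mu_s}^2\ge(c_te^{-\kappa}-\kappa)\int\Delta_{\mu_s}\,d\mu_s\ge0$$
when $\kappa>0$ is small. Thus, for all $\theta<1$ sufficiently close to $1$, depending on $t$ but not on $f$,
$$\|Jf\|_{t^2\nu^{(t)}}\le\|Jf\|_{\theta\nu}. \tag{10}$$

Let $f_t=\sum_wt^{|w|+1}c_ww$ and $\rho_t=d\nu^{(t)}/d\nu$. By homogeneity,
$$\|Jf_t\|_\nu=\|Jf\|_{t^2\nu^{(t)}},\qquad \langle Jf_t,\beta\rangle_\nu=\int\langle g_0,\beta_0\rangle\,\rho_t\,d\nu .$$
In computing $\mathcal R(\theta\nu)$ we may assume $Q_{\theta\nu}(f)\le Q_{\theta\nu}(0)$, so that $\|g_0\|_{L^2(\nu)}\le2\|\beta\|_\nu$. Since $\beta_0$ is bounded, (6) and (10) give
$$Q_\nu(f_t)\le Q_{\theta\nu}(f)+K\{1-\theta+\|\rho_t-1\|_{L^2(\nu)}\}.$$
Moreover, $\rho_t\le t^{-2}$ and $\int\rho_t\,d\nu=\nu(\mathcal X)$. Hence $\|\rho_t-1\|_{L^2(\nu)}^2\le(t^{-2}-1)\nu(\mathcal X)$.

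Take the infimum over $f$, let $\theta\uparrow1$, and then let $t\uparrow1$. This gives $\mathcal R(\nu)\le\lim_{\theta\uparrow1}\mathcal R(\theta\nu)$. The reverse inequality is monotonicity. ∎

### B.2 Proof of Theorem 2

**Part (i).** Average $F_p$ over the orthogonal groups. This makes it equivariant and increases neither its degree nor its maximum risk. Lemmas 2 and 3, together with (6), give the claim.

**Part (ii).** By Theorem 1, it suffices to prove $\liminf_p\mathcal R_p^*\ge\mathcal R(\nu)$.

Let $U,V$ be independent Haar matrices. The posterior mean is bounded and equivariant, so it is a Bayes rule with constant risk. Its risk is therefore $\mathcal R_p^*$. If $\nu$ is thick, Lemmas 2 and 5 give
$$\liminf_p\mathcal R_p^*\ge\mathcal R(\theta\nu)\qquad(0<\theta<1). \tag{11}$$
We remove thickness through the continuity of mutual information, in the spirit of Polyanskiy and Wu (2016).

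Fix $\varepsilon,\delta\in(0,1)$. Independently with probability $\varepsilon$, redraw each $(a_i,b_i)$ uniformly from $\mathbb D$. By the law of large numbers, we can fix outcomes that change at most a fraction $2\varepsilon$ of the modules for large $p$ and have limit
$$\tilde\nu=(1-\varepsilon)\nu+\varepsilon\bar\nu .$$
Here $\bar\nu$ has the same type masses as $\nu$ and is uniform on each disk. The measure $\tilde\nu$ is thick and satisfies Assumption 3. Tildes will refer to this modified model.

For $1\le s\le2$, replace every $B_\tau$ by $\sqrt s\,B_\tau$. Denote the resulting minimax risk by $\mathcal R_p^*(s)$ and the functional (4) by $\mathcal R_s$. Let $I_p(s)$ be the mutual information between $(U,V)$ and the data.

We use the gradient formula of Palomar and Verdú (2006), which extends that of Guo et al. (2005). If $\xi$ is a bounded random vector and $z$ is an independent standard Gaussian vector, then
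$$\nabla_H\,I(\xi;H\xi+z)=H\,\mathbb E\operatorname{Cov}(\xi\mid H\xi+z).$$
Applied to $\xi=\sqrt p\,(C_0,C_1)$, it gives
$$\frac{d}{ds}I_p(s)=\frac{p^2}{2}\cdot\frac{\mathcal R_p^*(s)}{s}.$$
The ratio $\mathcal R_p^*(s)/s$ is the Bayes risk for $C_1$ at signal-to-noise ratio $s$, so it is nonincreasing.

Next let $\xi$ and $\tilde\xi$ be the signals $\sqrt p\,(C_0,\sqrt s\,C_1)$ of the two models, built from the same $U,V$. Apply the formula to the stacked vector $(\xi,\tilde\xi)$ along $H=((1-u)I,\ uI)$, $0\le u\le1$. Cauchy–Schwarz gives
$$|I_p(s)-\tilde I_p(s)|\le\max(|\xi|,|\tilde\xi|)\,|\xi-\tilde\xi|\le K\sqrt\varepsilon\,p^2 .$$
Combining these facts,
$$\delta\,\mathcal R_p^*\ge\frac{2}{p^2}\{I_p(1+\delta)-I_p(1)\}\ge\int_1^{1+\delta}\frac{\tilde{\mathcal R}_p^*(s)}{s}\,ds-K\sqrt\varepsilon . \tag{12}$$

We also need to compare $\mathcal R_s$ with $\mathcal R$. Given $f$, let $f'$ have coefficients $s^{(n_w-1)/2}c_w$, where $n_w$ counts the letters $\mathtt 1$ in $w$. The component of $Jf'-\beta$ with letters $k_1,\dots,k_d$ is $s^{(k_1+\dots+k_d-1)/2}$ times the same component of $Jf-\beta$ in the rescaled model. Since $k_1+\dots+k_d\le d$, formula (6) yields
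$$\mathcal R_s(\mu)\ge s^2\,\mathcal R(\mu/s)\qquad\text{for every }\mu .$$

Apply (11) to the modified, rescaled model with $\theta=1-\varepsilon$, and use $\tilde\nu\ge(1-\varepsilon)\nu$. Fatou's lemma in (12) then gives
$$\liminf_p\mathcal R_p^*\ge\mathcal R\Big(\frac{(1-\varepsilon)^2}{1+\delta}\,\nu\Big)-\frac{K\sqrt\varepsilon}{\delta}.$$
Take $\delta=\varepsilon^{1/4}$, let $\varepsilon\to0$, and apply Lemma 6. ∎

## Appendix C. Proof of Proposition 1

**Part (i).** Under the Haar prior, $F_1=\mathbb E(C_1\mid M_1)$ has constant risk $\mathcal R_p^{\mathrm{tgt}}$. Tweedie's formula gives $F_1=M_1+p^{-1}\nabla\log\pi(M_1)$, where $\pi$ is the marginal density of $M_1$. This density is invariant under right rotations. Hence $\langle F_1,M_1A\rangle=0$ for every antisymmetric $A$.

Take $A=(M_1^\top M_0)^2-(M_0^\top M_1)^2$. For real $u$,
$$\operatorname{Risk}(F_1+uM_1A)=\mathcal R_p^{\mathrm{tgt}}-\frac{2u}{p}\,\mathbb E\langle C_1,M_1A\rangle+\frac{u^2}{p}\,\mathbb E\|M_1A\|_{\mathrm F}^2 .$$
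The coefficient of $u^2$ is at most $4\,\mathbb E\|M_0\|_2^4\|M_1\|_2^6\le K$.

Since $C_1^\top C_1$ is symmetric, $\langle C_1,M_1A\rangle=\operatorname{tr}(C_1^\top W_1A)$. For fixed $B$ of compatible size,
$$\mathbb E\,W_kBW_k=p^{-1}B^\top,\qquad \mathbb E\,W_kBW_k^\top=p^{-1}(\operatorname{tr}B)\,I .$$
Averaging over $W_0$ replaces $M_0$ by $C_0$ in $A$, because the two quadratic terms cancel. Only the terms of $A$ that are linear in $W_1$ then contribute. The matrix $N=C_0^\top C_1$ is symmetric, and the two identities give
$$\frac1p\,\mathbb E\langle C_1,M_1A\rangle=\frac{(\operatorname{tr}N)^2+(q-2)\operatorname{tr}N^2}{p^2}\longrightarrow\Big(\int ab\,d\nu\Big)^2+\gamma\int a^2b^2\,d\nu .$$
The limit is positive under our hypotheses. The estimator $F_1+uM_1A$ is equivariant, so its risk is at least $\mathcal R_p^*$. Optimizing $u$ and using Theorem 2(ii) proves (i).

**Part (ii).** Now $M_0=\lambda C_0+W_0$. For a polynomial $\psi(s,s')=\sum_{j,l}\psi_{jl}\,s^j(s')^l$, consider
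$$F=\sum_{j,l}\psi_{jl}\,(\lambda^{-2}M_0M_0^\top)^j\,M_1\,(\lambda^{-2}M_0^\top M_0)^l .$$
Replacing $M_0/\lambda$ by $C_0$ changes its risk by $O(1/\lambda)$, uniformly in $p$. After this replacement, $F$ multiplies the entries of $M_1$ in the bases $U,V$ by $\psi(a_i^2,a_j^2)$. As $p\to\infty$ and then $\lambda\to\infty$, its risk is therefore at most
$$\int b^2\{\psi(a^2,a^2)-1\}^2\,d\nu+\iint\psi(a^2,a'^2)^2\,d\nu\,d\nu+o(1).$$

Assumption 3 implies $\nu\{|a|=c\}=0$ for every $c>0$. Otherwise the uncountably many disjoint sets $\{|a|=tc\}$, $0<t<1$, would all have positive mass. Let $\psi$ converge boundedly and pointwise on $[0,R^2]^2$ to the indicator of $\{s=s'>0\}$. Both integrals tend to zero. Theorem 2(ii), applied for each $\lambda$, completes the proof. ∎
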